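# Reinforcement Learning with Operator World Models Reduces to Contextual Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** An operator world model describes a Markov decision process through the conditional expectation operator of its transitions, which is assumed to take values in a known function space. We ask for which spaces such a model can be explored and solved from ordinary episodes. We prove that, for every normed space of bounded functions and for arbitrary state and action spaces, reinforcement learning has polynomial sample complexity if and only if the contextual bandit problem over the same space does. Nothing is assumed about rank, eigenvalue decay, eluder dimension, coverage or the number of actions. The proof is a reduction that calls an arbitrary bandit learner a number of times polynomial in the horizon $H$ and in $\log(1/\varepsilon)$. The reduction also preserves rates. If $\varepsilon^{-q}$ bandit samples give error $\varepsilon$ in $L^s$ for some $s>q-1$, then $\mathrm{poly}(H)\,\varepsilon^{-q}$ episodes give an $\varepsilon$-optimal policy, up to logarithmic factors. For non-convex function classes we show that the equivalence fails.

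## 1 Introduction

Reinforcement Learning (RL) combines two difficulties. The learner must find good actions at the states it sees, as in a contextual bandit. It must also steer towards states that it has not yet seen. A basic question is whether the second difficulty makes function approximation statistically harder.

Novelli, Pratticò, Pontil and Ciliberto [1] model the environment as a linear operator with values in a function space, and they optimize policies inside the learned operator. Their guarantee requires finitely many actions, a Sobolev space, and data from a given exploratory distribution that satisfies a source condition. Among their open directions are exploration, infinite action spaces and other function spaces.

Much of the theory of exploration can be stated in the same language: the transition operator is assumed to map bounded functions into a known class. This covers linear [2], kernel [3], sparse [4], smooth [5] and neural [6] models, and each has needed its own analysis. The general results add a second hypothesis, such as bounded eluder dimension [7], Bellman rank [8] or coverability [9]. The decision-estimation coefficient [10] applies to any model class, but it has to be evaluated on the multi-step problem itself.

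Vakili [11] and Maran et al. [5] asked whether bandit rates are attainable in kernel and smooth models. Kayal et al. [12] obtain the kernel-bandit sample complexity exponent under polynomial eigenvalue decay. Hu and Simchi-Levi [13] recently determined the minimax regret for Sobolev kernels. To our knowledge, no earlier result compares RL with bandits over a general function space.

In this work we give such a comparison for sample complexity. The only quantitative hypothesis is that the one-step problem can be solved, which is also necessary. The function class may be too large for regression, and the operator need not be compact.

Several of our tools are known. We plan by policy search by dynamic programming [14]. We use policy covers and the idea of stepping back through the transition operator [15], together with truncated occupancy measures [4, 16]. Our logarithmic potential is related to the coverage objectives of [17]. Two steps are new. First, the existence of a bandit learner forces enough structure on the operator to explore it. Second, if coverage is measured in $L^s$, the number of times a policy cover can fail grows only logarithmically with $1/\varepsilon$.

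**Contributions.** We provide: *i)* a structure theory for convex classes with a learnable bandit problem; *ii)* a reward-free exploration algorithm for arbitrary state and action spaces, with an essentially optimal coverage exponent; *iii)* a polynomial equivalence between RL and contextual bandits, which preserves the exponent when the bandit guarantee holds in $L^s$; *iv)* an exponential separation showing that convexity cannot be dropped. The results are statistical, and we make no claim about running time.

## 2 Problem Formulation and Contextual Bandits

We consider a Markov Decision Process (MDP) with state space $\mathcal X$, action space $\mathcal A$, horizon $H$, initial law $\nu$ and transition kernels $\tau_h$. The reward at step $h$ lies in $[-1,1]$ and has mean $r_h(x,a)$. The learner knows none of $\nu,\tau_h,r_h$ and interacts only through episodes started from $\nu$. For a Markov policy $\pi$, let $J(\pi)$ be its expected total reward and $d^\pi_h$ the law of the state $X_h$.

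For a measure $\mu$ we write $\mu(v)=\int v\,d\mu$, and $\|\mu\|$ for its total mass. The spaces $\mathcal X$ and $\mathcal A$ are arbitrary measurable spaces. As is customary, suprema and selections are assumed measurable. This is automatic for countable spaces, and no bound depends on their cardinality.

**World Models.** The transfer operator is $(\mathsf T_hv)(x,a)=\int v(x')\,\tau_h(dx'|x,a)$. Let $\mathcal G$ be a known class of functions $\mathcal X\times\mathcal A\to[-1,1]$ that is convex and symmetric, that is, $\mathcal G=-\mathcal G$.

**Assumption 1 (Operator world model).** *For every $h$ we have $r_h\in\mathcal G$. For every $h<H$ and every measurable $v$ with $\|v\|_\infty\le1$ we have $\mathsf T_hv\in\mathcal G$.*

Suppose the $\mathsf T_h$ are bounded operators from the bounded functions into a normed function space that contains the rewards. Then Assumption 1 holds with $\mathcal G$ a ball of that space intersected with $\{\|g\|_\infty\le1\}$. Compared with [1], this asks more of the domain of the operator and less of its range. Some smoothing of this kind is needed, since operators that merely preserve smoothness can force an exponential dependence on $H$ [18].

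Let $N_H(\varepsilon)$ be the least number of episodes after which some algorithm returns a deterministic policy $\hat\pi$ with $\sup_\pi J(\pi)-\mathbb EJ(\hat\pi)\le\varepsilon$ in every MDP satisfying Assumption 1.

**Contextual Bandits.** In each round a bandit learner sees an independent state $x\sim\mu$, chooses $a$, and receives a reward in $[-1,1]$ with mean $g(x,a)$, where $g\in\mathcal G$. It finally returns a map $\hat\pi:\mathcal X\to\mathcal A$, whose error is
$$\mathrm{gap}(x)=\sup_a g(x,a)-g(x,\hat\pi(x)).$$
For $s\ge1$, let $n_s(\varepsilon)$ be the least number of rounds with which some learner guarantees $\mathbb E\,\mu(\mathrm{gap}^s)\le\varepsilon^s$ for all $\mu$, all $g$ and all reward laws.

Thus $n_1=N_1$ is the usual bandit sample complexity. Appending an absorbing state shows that $n_1\le N_H$, provided $\mathcal G$ contains the constant $1$. For $H\ge2$, Assumption 1 forces this.

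**Assumption 2 (The bandit problem is learnable).** *There are $D,q\ge2$ such that $n_1(t)\le\bar n(t):=\lfloor Dt^{-q}\rfloor$ for all $t\in(0,1]$.*

**Theorem 1 (Informal).** *Under Assumption 2, $N_H(\varepsilon)$ is polynomial in $D$, $H$ and $1/\varepsilon$. If the same bound holds for $n_s$ with some $s>q-1$, then $N_H(\varepsilon)\le\mathrm{poly}(D,H,\log(1/\varepsilon))\,\varepsilon^{-q}$.*

Both assumptions are in force through Section 5. We fix $s>q-1$ and set $p=(q-1+s)/2$, so that $q-1<p<s$. The letter $C$ denotes constants that depend only on $q$ and $s$.

## 3 Operator World Models in a Learnable Class

This section extracts structure from Assumption 2. The proofs are in Appendix A. A bandit learner only needs to compare actions, so all statements concern the oscillation
$$\operatorname{osc}g(x)=\sup_{a,a'}\big(g(x,a)-g(x,a')\big).$$

**Exploratory Actions.** An infinite action space has no canonical substitute for the uniform policy. We obtain one by feeding pure noise to the bandit learner and recording the actions it tries.

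**Lemma 2 (Designs).** *(a) For each $t\in(0,1]$ there is a known policy $\rho^t$ such that, for all $g\in\mathcal G$ and all $x$,*
$$\operatorname{osc}g(x)\le8t\max\Big\{1,\ \sqrt{2\bar n(t)}\,\|g(x,\cdot)\|_{L^2(\rho^t_x)}\Big\}.$$
*(b) There are a known policy $\rho$ and a number $1\le C_1\le CD$ such that, for all non-negative $g\in\mathcal G$ and all $x$,*
$$\sup_a g(x,a)^p\le C_1\int g(x,a)\,\rho_x(da).$$

We write $(\mathsf Q_hv)(x)=\int(\mathsf T_hv)(x,a)\,\rho_x(da)$ for the dynamics under $\rho$. Playing $\rho$ throughout an episode can lose a constant factor at every step, so it does not explore efficiently by itself.

**Learning the Effect of Actions.** For convex classes, the ability to choose good actions implies the ability to estimate all differences between actions.

**Lemma 3 (Entropy).** *Let $\mu$ be a distribution on $\mathcal X$ and $t\in(0,1]$. A subset of $\mathcal G$ whose distinct elements satisfy $\mu(\operatorname{osc}(g-g'))>56t$ has at most $\exp(4\bar n(t)^2)$ elements.*

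Call $g$ and $g'$ *$(\gamma,\beta)$-close* under a measure $\mu$ if $\mu(\operatorname{osc}(g-g')>\gamma)\le\beta$.

**Lemma 4 (Estimation).** *Let $\gamma,\beta,\delta\in(0,1)$ and $t=\gamma/12000$. Draw*
$$N=\big\lceil C\beta^{-1}(D\gamma^{-q})^7\log^2(D/\gamma\beta\delta)\big\rceil$$
*independent pairs $x_i\sim\mu$, $A_i\sim\rho^t_{x_i}$.*

*(a) The states determine a set $\mathcal N\subset\mathcal G$ with $\log|\mathcal N|\le C(D\gamma^{-q})^6\log^2(2N)$. With probability at least $1-\delta$, every $g\in\mathcal G$ is $(\gamma,\beta)$-close to an element of $\mathcal N$.*

*(b) Given conditionally independent responses $Y_i\in[-1,1]$ with mean $g(x_i,A_i)$, where $g\in\mathcal G$, one can construct $\hat g$ that is $(\gamma,\beta)$-close to $g$ with probability at least $1-\delta$.*

The sample size is nearly linear in $1/\beta$. The exploration algorithm uses this lemma only at scales $\gamma$ that do not depend on $\varepsilon$.

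**The Controlled Part of the Dynamics.** Up to a small error, all the probability mass that a change of action can move is dominated by one finite measure.

**Lemma 5 (Domination).** *For each $h<H$ and $\gamma\in(0,1)$ there is a measure $\lambda_h$ with $\|\lambda_h\|\le M(\gamma):=128\,\bar n(\gamma/112)^2/\gamma^2$ such that*
$$\operatorname{osc}(\mathsf T_hv)(x)\le\lambda_h(v)+\gamma\qquad\text{for all }x\text{ and all }v:\mathcal X\to[0,1].$$

The measure $\lambda_h$ is unknown and is used only in the analysis.

## 4 Proposed Algorithm

**Policy Pools.** The algorithm maintains a non-empty multiset $\Pi$ of policies. It defines the unnormalized measures
$$\sigma_h=\sum_{\pi\in\Pi}\sum_{j=1}^h d^\pi_j\,\mathsf Q_j\cdots\mathsf Q_{h-1},$$
which satisfy
$$\nu\le\sigma_1,\qquad\sigma_h\mathsf Q_h\le\sigma_{h+1}.\tag{1}$$
To sample from $\sigma_h/\|\sigma_h\|$, follow a random member of $\Pi$ and switch to $\rho$ at a random step $j\le h$. For $h<k$ and $E\subset\mathcal X$, let
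$$g_{h,k,E}=\mathsf T_h\mathsf Q_{h+1}\cdots\mathsf Q_{k-1}\mathbf 1_E\in\mathcal G.$$
This is the probability that $X_k\in E$ when we take action $a$ in state $x$ at step $h$ and then follow $\rho$.

**Planning with a Bandit Learner.** The routine PLAN is that of [14]. It constructs $\hat\pi_i$ backwards in $i$. At step $i$ it runs the $L^s$ bandit learner at accuracy $\varepsilon_{\rm b}$, with states drawn from $\sigma_i/\|\sigma_i\|$. After the learner's action, the episode continues with $\hat\pi_{i+1},\hat\pi_{i+2},\dots$, and the learner receives the resulting payoff.

The payoff is either an indicator $\mathbf 1\{X_h\in U\}$ with $h>i$, or the total reward from step $i$ onwards divided by $H$. In both cases its mean lies in $\mathcal G$, by Assumption 1 and convexity. For an indicator payoff, the policy follows $\rho$ from step $h$ onwards.

**Choosing Where to Go.** Exponentially many sets of states could be under-explored, and we cannot call PLAN for each of them. The algorithm instead looks for the earlier states at which an action visibly affects the chance of reaching such a set. These states can be merged into one target.

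> **Algorithm 1: Exploration with a bandit learner**
>
> Start with $\Pi=\{\rho\}$. Repeat the following $L$ times, with fresh episodes in each step.
>
> 1. **Tests.** For each $j$, use Lemma 4(a) to obtain a set $\mathcal N_j$ that approximates $\mathcal G$ at accuracy $(\gamma_1,\beta)$ under $\sigma_j$. Let $\mathcal F_j$ consist of the sets $\{\operatorname{osc}c>2\gamma_1\}$ with $c\in\mathcal N_j$.
> 2. **Estimation.** For each $h<j$ and $F\in\mathcal F_j$, use Lemma 4(b) to estimate $g_{h,j,F}$ at accuracy $(\gamma_2,\beta)$ under $\sigma_h$. One batch of episodes serves all $F$. Set $S_{h,j,F}=\{\operatorname{osc}\hat g_{h,j,F}>2\gamma_2\}$.
> 3. **Targets.** Form empirical versions $\hat\sigma_h$ of the measures $\sigma_h$. For each $h<j$ and each level $\ell\in\{\eta_0,2\eta_0,4\eta_0,\dots\}$ with $\ell\le B_1$, consider the sets $S_{h,j,F}$ with $\hat\sigma_j(F)\le\ell$. Choose $m$ of them greedily, each time adding as much new $\hat\sigma_h$-mass as possible. Let $U_{h,j,\ell}$ be their union, which is empty if there are no such sets.
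> 4. **Planning.** For each target, run PLAN with payoff $\mathbf 1\{X_h\in U_{h,j,\ell}\}$. Then add all the resulting policies to $\Pi$.

The parameters are listed in Appendix B. Algorithm 1 never looks at rewards. To solve the RL problem we call PLAN once more, with the final pool and the true rewards.

## 5 Theoretical Analysis

We first bound how often a pool can be improved. We then show that an improvement can be found whenever the pool fails to cover the MDP.

**Few Policies Are Surprising.** Given $\eta_0\in(0,1)$, call $\pi$ *surprising* for a pool if, for some $k$ and $E$,
$$d^\pi_k(E)>2H\big(\sigma_k(E)+\eta_0\big)^{1/s}.$$

**Lemma 6.** *Suppose a pool grows in stages and $\|\sigma_h\|\le R$ throughout. Then at most $(DH)^C\log_2(1+R/\eta_0)$ stages add a policy that is surprising for the pool at the start of that stage.*

An MDP may have polynomially many, in $1/\varepsilon$, disjoint regions that can each be reached with probability $\varepsilon$. The lemma shows that they do not need separate policies. With the exponent $1/s$, the design $\rho$ accounts for all rare transitions at once.

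**One Target Suffices.** The next result justifies step 3 of the algorithm.

**Lemma 7.** *Fix $h<H$, $\gamma\in(0,1)$ and $\eta>0$. There is a single set $W$ that contains $\{\operatorname{osc}\mathsf T_hv>\gamma\}$ for every $v:\mathcal X\to[0,1]$ with $\sigma_{h+1}(v)\le\eta$, and satisfies*
$$\sigma_h(W)\le V(\gamma)\,\eta,\qquad V(\gamma):=C_1(3/\gamma)^{p+1}M(\gamma/3).$$

**The Algorithm Explores.** Below, $P$ denotes a quantity of the form $(DH\log(e/\varepsilon))^C$.

**Theorem 8 (Reward-free exploration).** *Let $\varepsilon\in(0,1)$. Algorithm 1 calls the bandit learner at most $P$ times and uses at most $P\big(\varepsilon^{-s}+n_s(\varepsilon/P)\big)$ episodes. The final pool has $\|\sigma_h\|\le P$. With probability at least $1-\varepsilon$,*
$$d^\pi_h(E)\le(DH)^C\,\sigma_h(E)^{1/s}+\varepsilon\qquad\text{for all policies }\pi\text{, steps }h\text{ and sets }E.$$

**RL Reduces to Contextual Bandits.** We can now state the main result.

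**Theorem 9.** *Let $\mathcal G$ be any convex symmetric class satisfying Assumption 2, and let $s>q-1$. Then, for all $H$ and all $\varepsilon\in(0,1)$,*
$$N_H(\varepsilon)\le P\big(\varepsilon^{-s}+n_s(\varepsilon/P)\big).$$

**Corollary 10.** *(a) Under Assumption 2 alone, for every $\kappa>0$,*
$$N_H(\varepsilon)\le P\,\varepsilon^{-\min\{8q,\ q(q-1)+\kappa\}}.$$
*Hence $N_H(\varepsilon)$ is polynomial in $H$ and $1/\varepsilon$ if and only if $n_1(\varepsilon)$ is polynomial in $1/\varepsilon$.*

*(b) If $n_s(t)\le Dt^{-q}\log^c(e/t)$ for some $s\in(q-1,q]$ and all $t\in(0,1]$, then $N_H(\varepsilon)\le P\varepsilon^{-q}$.*

*The degree of $P$ may also depend on $\kappa$ and $c$.*

In the parametric case $q=2$, part (a) already preserves the exponent up to an arbitrarily small loss. The proofs are in Appendices B and C.

**Remark 1.** Theorem 8 is false for $s<q-1$. Take $\lceil u^{2-q}\rceil$ actions and $\mathcal G=\{c+u\theta_a:|c|\le1-u,\ |\theta_a|\le1\}$. Every action is $2u$-optimal, so minimax bounds for multi-armed bandits [19] give Assumption 2 with $D$ independent of $u$. Let each action lead to its own state with probability $u$, and to a common state otherwise. One of the former states has $\sigma_2$-mass at most $\|\sigma_2\|u^{q-1}$. Now take $\varepsilon=u/2$ and let $u\to0$.

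## 6 Examples

**Kernel Control of Arbitrary Dynamics.** Let $\mathcal H$ be a reproducing kernel Hilbert space on $\mathcal X\times\mathcal A$ with feature map $\psi$, where $\|\psi\|\le1$. Let $\Gamma(n)$ be the supremum of $\log\det(I+G_n)$ over Gram matrices $G_n$ of $n$ points. For $B\ge2$, consider
$$\mathcal G=\big\{g(x,a)=b(x)+f(x,a):\ b\text{ arbitrary},\ \|f\|_{\mathcal H}\le B,\ \|g\|_\infty\le1\big\}.$$
This is a kernel version of the semiparametric bandit model [20]. It allows, for example, a state that follows an arbitrary unknown deterministic map with probability $1/2$ and a smooth controlled kernel otherwise. On an infinite state space the class has infinite fat-shattering and eluder dimensions.

**Proposition 11.** *Suppose $\Gamma(n)\le Bn^{1-2/q}$ for all $n$. Suppose also that for each $t\in(0,1)$ there is a set $\mathcal A_t$ of at most $(B/t)^B$ actions with $\min_{a'\in\mathcal A_t}\|\psi(x,a)-\psi(x,a')\|\le t$ for all $(x,a)$. Then $N_H(\varepsilon)\le(BH\log(e/\varepsilon))^C\varepsilon^{-q}$.*

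This is the exponent of the kernel-bandit rate $\sqrt{\Gamma(n)/n}$, which appears in [12] for $b=0$. The proof involves only a one-step calculation.

**Convexity Is Necessary.** Let $\mathcal X=\mathbb N$ and $\mathcal A=\{0,1\}$. Let $\mathcal G_0$ consist of all $g$ with $\|g\|_\infty\le1$ for which $g(\cdot,1)-g(\cdot,0)$ is everywhere non-negative or everywhere non-positive. This class is symmetric and is the union of two convex sets.

**Proposition 12.** *For $\mathcal G_0$ we have $n_1(\varepsilon)\le\lceil4/\varepsilon^2\rceil$, but $N_H(1/2)\ge2^{H-1}-1$.*

## 7 Conclusions and Future Work

For operator world models with values in a normed space, efficient exploration requires nothing beyond a learnable contextual bandit problem. This holds for all state and action spaces, and $L^s$ bandit guarantees transfer with their exponent.

Three questions remain. First, we do not know whether the exponent is always preserved under the $L^1$ guarantee alone. Second, our bounds concern sample complexity, and a regret version would have to explore while staying nearly optimal. Third, the degree of our bound in $D$ and $H$ is large and grows with $q$, and Algorithm 1 enumerates an exponentially large family of tests. It would be useful to know which spaces admit an efficient implementation.

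# Appendix

- Appendix A proves the structural results of Section 3.
- Appendix B analyses Algorithm 1.
- Appendix C derives the sample complexity bounds.
- Appendix D treats the examples.

## A Structural Results

We call $g(x,a)-g(x,a')$ the *contrast* of $g$ at the triple $(x,a,a')$. In this appendix $n=\bar n(t)$.

### A.1 Proof of Lemma 2

**(a)** Take a learner with $L^1$ error $t$ after $n$ rounds. Run it at the single state $x$ with independent uniform $\pm1$ rewards. Let $\rho^t_x$ be the law of its action in a uniformly chosen round.

Suppose that $\|g(x,\cdot)\|^2_{L^2(\rho^t_x)}\le1/(2n)$. Consider the two problems with $\pm1$ rewards of mean $g/2$ and $-g/2$. For $|y|\le1/2$, the relative entropy of a fair sign with respect to a sign of mean $y$ is $-\frac12\log(1-y^2)\le y^2$. By the chain rule, the noise run has relative entropy at most $1/8$ with respect to each problem. By Pinsker's inequality, it is within total variation $1/4$ of each.

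At every action, the gaps in the two problems are non-negative and sum to $o/2$, where $o=\operatorname{osc}g(x)$. Comparing both expected gaps with the noise run gives
$$2t\ge\frac o2-2\cdot\frac14\cdot\frac o2=\frac o4.$$
For general $g$, apply this to a multiple $cg$ with $0<c<1$, which lies in $\mathcal G$.

**(b)** Let $\rho$ be the mixture of the $\rho^t$, for $t=1,\frac12,\frac14,\dots$, with weights $c\,t^{p-q+1}$, where $c$ normalizes the sum. Let $u=\sup_ag(x,a)>0$ and choose a dyadic $t\in(u/32,u/16]$.

If $\operatorname{osc}g(x)\le8t$, then $g(x,\cdot)\ge u/2\ge u^p/2$. Otherwise (a) gives $\rho^t_x(g^2)>t^q/(2D)$, and so
$$\rho^t_x(g)\ge\frac{t^q}{2Du}\ge\frac{t^{q-1}}{64D}.$$
Thus $\rho_x(g)\ge ct^p/(64D)$. We may take $C_1=64\cdot32^pD/c$. ∎

### A.2 Proof of Lemma 3

We use an energy increment, as in [21]. Write $\|f\|_\mu=\mu(\operatorname{osc}f)$, and let $\|f\|_2$ be the $L^2$ norm under $x\sim\mu$, $a\sim\rho^t_x$. By Lemma 2(a) and the Cauchy–Schwarz inequality,
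$$\|f\|_\mu\le16t+8t\sqrt{2n}\,\|f\|_2\qquad\text{for }f\in2\mathcal G.\tag{2}$$

Let $\mathcal P_0$ be a finite separated set. For a non-empty $\mathcal P\subset\mathcal P_0$ with average $\bar g_{\mathcal P}$, put
$$\Phi(\mathcal P)=\|\bar g_{\mathcal P}\|_2^2+\frac{\log|\mathcal P|}{4n^2}.$$
Choose $\mathcal P$ maximizing $\Phi$, and write $\bar g=\bar g_{\mathcal P}$. It suffices to show that $|\mathcal P|=1$, since then $\Phi(\mathcal P_0)\le1$.

Suppose that $|\mathcal P|\ge2$. By the triangle inequality, the average of $\|g-\bar g\|_\mu$ over $\mathcal P$ exceeds $28t$. For each $g\in\mathcal P$, run the learner on the two problems $\pm(g-\bar g)/2\in\mathcal G$, with states from $\mu$ and rewards in $\{\pm1\}$. Call the outputs $\pi_+$ and $\pi_-$, and put
$$\Psi_g(f)=\int\big(f(x,\pi_+(x))-f(x,\pi_-(x))\big)\,\mu(dx).$$
The learner's guarantee gives $\mathbb E\Psi_g(g-\bar g)\ge\|g-\bar g\|_\mu-4t$.

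Use the same states, internal randomness and uniform variables generating the rewards for all $g$. Fix an outcome for which the average of $\Psi_g(g-\bar g)$ exceeds $24t$. Now $\Psi_g$ depends on $g$ only through the $2n$ reward bits. These bits divide $\mathcal P$ into at most $4^n$ cells $\mathcal P_i$, with relative sizes $w_i$ and averages $\bar g_i$.

The functional $\Psi_g$ is linear, is bounded by $\|\cdot\|_\mu$, and is the same throughout a cell. Therefore $\sum_iw_i\|\bar g_i-\bar g\|_\mu>24t$. By (2) and Jensen's inequality,
$$\sum_iw_i\|\bar g_i\|_2^2-\|\bar g\|_2^2=\sum_iw_i\|\bar g_i-\bar g\|_2^2>\frac1{2n}.$$
Also $\sum_iw_i\log|\mathcal P_i|\ge\log|\mathcal P|-n\log4$. Since $\log4<2$, we obtain $\sum_iw_i\Phi(\mathcal P_i)>\Phi(\mathcal P)$, a contradiction. ∎

### A.3 Proof of Lemma 4

Put $b=1200t=\gamma/10$. A class *shatters* a set of points at margin $u$ if there is a threshold at each point such that every pattern of lying at least $u$ above or below the thresholds is realized. We use the following bound from [22]. If a class with values in $[-2,2]$ shatters at most $d\ge1$ points at margin $u\le1$, then on any $k$ points it has a sup-norm $4u$-cover of log-cardinality $O(d\log^2(2k/u))$.

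**Nets on a sample.** Suppose that the contrasts of $\mathcal G$ shatter $d$ triples at margin $113t$. There are $e^{d/8}$ sign patterns at pairwise Hamming distance at least $d/4$. The corresponding functions are separated by more than $56t$ under the empirical law of the $d$ states. Lemma 3 gives $d\le32n^2$.

At a single state $x$, Lemma 3 gives a $56t$-net of $\mathcal G$ in oscillation, of size at most $e^{4n^2}$. For each ordered pair of net elements, choose two actions that attain the oscillation of their difference up to $t$. For any $g,g'\in\mathcal G$, the largest contrast of $g-g'$ at these action pairs is at least $\operatorname{osc}(g-g')(x)-225t$.

Given at most $2N$ states, apply the covering bound to the resulting set of at most $2Ne^{8n^2}$ triples. Doubling the radius lets us take the centres in $\mathcal G$. Since $8\cdot113+225\le1200$, we obtain a subset of $\mathcal G$ that approximates every $g$ to oscillation $b$ at all these states. Its log-cardinality is at most $\mathcal E:=Cn^6\log^2(2N)$. Let $\mathcal N$ be this net for $x_1,\dots,x_N$.

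**Generalization.** We claim that, with probability at least $1-2e^{2\mathcal E-\beta N/12}$, all $g,g'\in\mathcal G$ satisfy
$$\#\{i:\operatorname{osc}(g-g')(x_i)>6b\}\le\beta N/8\quad\Longrightarrow\quad\mu(\operatorname{osc}(g-g')>10b)\le\beta.\tag{3}$$
Suppose a pair violates (3). With probability at least $1/2$, a second sample of size $N$ contains at least $\beta N/2$ states where its oscillation exceeds $10b$. Replace $g,g'$ by net elements $c,c'$ for the double sample. The set $\{\operatorname{osc}(c-c')>8b\}$ then contains at most $\beta N/8$ points of the first sample and at least $\beta N/2$ of the second.

Swap corresponding points of the two samples at random. For fixed $c,c'$, Hoeffding's inequality bounds the probability of this imbalance by $e^{-\beta N/12}$. A union bound proves the claim. Part (a) follows.

**Estimating a contrast.** Fix $(x,a,a')$. Apply the minimax theorem to the convex set $\mathcal G$ and the weakly compact ball of radius $8t\sqrt{2n}$ in $L^2(\rho^t_x)$. By Lemma 2(a) and symmetry, some $\phi$ in this ball satisfies
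$$\big|g(x,a)-g(x,a')-\langle\phi,g(x,\cdot)\rangle\big|\le8t\qquad\text{for all }g\in\mathcal G.$$
Given $x_i=x$, the variable $\phi(A_i)Y_i$ has second moment at most $128t^2n$. Clipping it at $\pm128tn$ changes its mean by at most $t$. The clipped variable therefore estimates the contrast with bias at most $9t$.

**Selecting an element of the net.** We use a minimum-distance rule [23] and condition on the states. For $c,c'\in\mathcal N$, let $I_{c,c'}$ be the set of $i$ with $\operatorname{osc}(c-c')(x_i)>5b$. At each such state choose two actions where the contrast of $c-c'$ exceeds $5b$. Let $\Psi_{c,c'}(f)$ be the average of these contrasts of $f$, and let $\hat\Psi_{c,c'}$ be the average of the corresponding clipped estimates.

Set $m_0=Cn(\mathcal E+\log(2/\delta))$. By Bernstein's inequality, with probability at least $1-\delta/2$,
$$|\hat\Psi_{c,c'}-\Psi_{c,c'}(g)|\le10t\le b\qquad\text{whenever }|I_{c,c'}|\ge m_0.$$
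Choose $\hat g\in\mathcal N$ with $|\hat\Psi_{c,c'}-\Psi_{c,c'}(\hat g)|\le2b$ for all such pairs, or arbitrarily if there is none. On the event above, the net element $c^*$ that approximates $g$ qualifies.

If $|I_{\hat g,c^*}|\ge m_0$, then $\Psi_{\hat g,c^*}(\hat g-c^*)$ would be both greater than $5b$ and at most $4b$. Hence $\operatorname{osc}(\hat g-g)\le6b$ at all but $m_0$ sample states. Our choice of $N$ gives $m_0\le\beta N/8$, so (3) proves (b). ∎

### A.4 Proof of Lemma 5

The argument is in the spirit of factorization theorems for operators on spaces of bounded functions [24]. We choose signed measures $\Delta_j=\tau_h(\cdot|x_j,a_j)-\tau_h(\cdot|x_j,a_j')$ in sequence, and put $\lambda^{(k)}=0\vee\Delta_1\vee\dots\vee\Delta_k$.

If $\lambda^{(k-1)}$ fails the required inequality, there is a choice of $\Delta_k$ with $\|(\Delta_k-\lambda^{(k-1)})_+\|>\gamma$. After $k\ge1$ such steps we have $\gamma k<\|\lambda^{(k)}\|\le k$.

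There are disjoint sets $E_j$ with $\|\lambda^{(k)}\|=\sum_j\Delta_j(E_j)$. For independent fair signs $\xi_j$, the function $g_\xi=\mathsf T_h(\sum_i\xi_i\mathbf 1_{E_i})$ lies in $\mathcal G$. Therefore
$$\gamma k<\sum_j\Delta_j(E_j)=\mathbb E\sum_j\xi_j\big(g_\xi(x_j,a_j)-g_\xi(x_j,a'_j)\big)\le\frac{\gamma k}2+2n\sqrt{8k}.$$
The last step uses Lemma 3 with $t=\gamma/112$ and the empirical law of the $x_j$. It then applies the bound $\mathbb E\max_y\langle\xi,y\rangle\le\max_y\|y\|_2\sqrt{2\log|\mathcal Y|}$, valid for a finite set $\mathcal Y$, to the contrasts of the net. It follows that $k<128n^2/\gamma^2$, so the construction stops with a measure of mass at most $M(\gamma)$. ∎

## B Analysis of the Exploration Algorithm

### B.1 Parameters

Put $\omega(\gamma)=\frac s{s-p}C_1^{1/s}\gamma^{1-p/s}$. Define, in this order,
$$\omega(3\gamma_1)=\frac1{4H},\qquad B_1=30C_1\gamma_1^{-p},\qquad\omega(3\gamma_2)=\frac1{12H^2B_1},\qquad B_2=2V(\gamma_2)B_1,$$
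$$K=60H^3B_2,\qquad\theta=(100H^2)^{-s},\qquad m=\lceil12B_2/\theta\rceil.$$
These numbers and their inverses are at most $(DH)^C$, and they do not depend on $\varepsilon$. Next set
$$\eta_0=(\varepsilon/HK)^s,\qquad\beta=\eta_0/m.$$
Choose integers $L,R\le P$ with
$$L\ge\frac{4HM(\gamma_1)}{\gamma_1}\log_2\Big(1+\frac R{\eta_0}\Big)+8\log\frac1\varepsilon,\qquad R\ge H+LH^3\log_2\frac{2B_1}{\eta_0}.$$
This is possible because $R$ enters the first condition only logarithmically. The second condition ensures that $\|\sigma_h\|\le R$ throughout.

Finally, define $z\in(0,1)$ by $z\log(2e/z)=\varepsilon/(56H^4)$, and put $\varepsilon_{\rm b}=z/(KR)$. Then $\varepsilon_{\rm b}\ge\varepsilon/P$.

### B.2 Proof of Lemma 6

Take the measures $\lambda_h$ of Lemma 5 at scale $\gamma_1$. Put $M=M(\gamma_1)$ and $\zeta=\eta_0/M$. Given $\pi$, let $Z_h$ be a positive set in the Hahn decomposition of $d^\pi_{h+1}-\sigma_{h+1}-\zeta\lambda_h$.

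*Claim: if $\lambda_h(Z_h)\le\gamma_1$ for all $h<H$, then $\pi$ is not surprising.*

Fix $k$ and $E$. Define $w_k=\mathbf 1_E$ and $w_h=(\mathsf Q_hw_{h+1}^s)^{1/s}$ for $h<k$. These functions take values in $[0,1]$, and (1) gives $\sigma_h(w_h^s)\le\sigma_k(E)$.

Fix $(x,a)$. Let $\chi$ be the positive part of $\tau_h(\cdot|x,a)-\mathsf Q_h(\cdot|x)$, restricted to $Z_h$. Lemma 5 gives $\|\chi\|\le2\gamma_1$. Lemma 2(b) gives $\chi(S)\le(C_1\mathsf Q_h\mathbf 1_S(x))^{1/p}$ for every set $S$. By Markov's inequality,
$$\chi(w_{h+1})\le\int_0^\infty\min\Big\{2\gamma_1,\ C_1^{1/p}\big(w_h(x)/t\big)^{s/p}\Big\}\,dt=\omega(2\gamma_1)\,w_h(x)\le\frac{w_h(x)}H.$$
Since $\mathsf Q_hw_{h+1}\le w_h$, we get $\mathsf T_h(w_{h+1}\mathbf 1_{Z_h})(x,a)\le(1+1/H)\,w_h(x)$.

Outside $Z_h$ we have $d^\pi_{h+1}\le\sigma_{h+1}+\zeta\lambda_h$. By Jensen's inequality, that region contributes at most $(\sigma_k(E)+\eta_0)^{1/s}$ to $d^\pi_{h+1}(w_{h+1})$. Therefore
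$$d^\pi_{h+1}(w_{h+1})\le(1+1/H)\,d^\pi_h(w_h)+(\sigma_k(E)+\eta_0)^{1/s}.$$
Also $\nu(w_1)\le\sigma_k(E)^{1/s}$. Since $\sum_{i=0}^{H-1}(1+1/H)^i\le2H$, the claim follows.

Now let $f_h$ be the density of the absolutely continuous part of $\sigma_{h+1}$ with respect to $\lambda_h$. Consider the potential
$$\sum_{h<H}\int\log_2(1+f_h/\zeta)\,d\lambda_h.$$
It is non-negative and does not decrease as the pool grows. By Jensen's inequality and the monotonicity of $y\mapsto y\log(1+c/y)$, it is at most $HM\log_2(1+R/\eta_0)$.

Adding $\pi$ increases $\sigma_{h+1}$ by at least $d^\pi_{h+1}$. It therefore at least doubles $\zeta+f_h$, $\lambda_h$-almost everywhere on $Z_h$. By the claim, a surprising policy raises the potential by more than $\gamma_1$. The number of such stages is thus at most $HM\gamma_1^{-1}\log_2(1+R/\eta_0)$. With the parameters of B.1, this is at most $L/4$. ∎

### B.3 Proof of Lemma 7

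Take $\lambda_h$ at scale $\gamma/3$. Let $Z$ be a set on which $\sigma_{h+1}\le(3\eta/\gamma)\lambda_h$, with the reverse inequality on its complement. If $\sigma_{h+1}(v)\le\eta$, then $\lambda_h(v\mathbf 1_{Z^c})\le\gamma/3$. Splitting $v$ along $Z$ and applying Lemma 5 gives
$$\operatorname{osc}(\mathsf T_hv)(x)\le\sup_a\mathsf T_h\mathbf 1_Z(x,a)+2\gamma/3.$$
So $W=\{x:\sup_a\mathsf T_h\mathbf 1_Z(x,a)>\gamma/3\}$ contains all the required sets. By Lemma 2(b) and (1),
$$\sigma_h(W)\le C_1(3/\gamma)^p\,\sigma_{h+1}(Z)\le V(\gamma)\,\eta.\qquad∎$$

### B.4 Truncated Occupancy Measures

Truncation prevents errors from compounding over the horizon. Fix a pool and a policy $\pi$, and put $\Lambda=K\eta_0^{1/s-1}$. Define $\tilde d_1=\nu$ and $\bar d_h=\tilde d_h\wedge\Lambda\sigma_h$, and let $\tilde d_{h+1}$ be the image of $\bar d_h$ under one step of $\pi$. Call the pool *complete* if, for all $\pi$, $h$ and $E$,
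$$\tilde d_h(E)\le K\max\{\sigma_h(E),\eta_0\}^{1/s}.\tag{4}$$

Note that $\Lambda y\le Ky^{1/s}$ for $y\le\eta_0$, and that the reverse inequality holds for $y\ge\eta_0$. Hence, if (4) holds at step $h$ for all $E$, then
$$\bar d_h(E)\le K\sigma_h(E)^{1/s}\ \text{ for all }E,\qquad\|\tilde d_h-\bar d_h\|\le K\eta_0^{1/s}=\varepsilon/H.\tag{5}$$

**Lemma B.1 (Stepping back).** *Suppose that (5) holds at all steps $h<k$ and that $\sigma_k(E)\le\eta$. Then, for all $h<k$ and $\gamma>0$,*
$$\sigma_h(\operatorname{osc}g_{h,k,E}>\gamma)\le C_1\gamma^{-p}\eta.\tag{6}$$
*Moreover,*
$$\tilde d_k(E)\le\eta^{1/s}\big(1+HK\omega(\gamma)\big)+\sum_{h<k}\bar d_h(\operatorname{osc}g_{h,k,E}>\gamma).\tag{7}$$

*Proof.* Put $o_h=\operatorname{osc}g_{h,k,E}\in[0,1]$ and $v_h=\mathsf Q_h\cdots\mathsf Q_{k-1}\mathbf 1_E$. Lemma 2(b) gives $o_h^p\le C_1v_h$, and (1) gives $\sigma_h(v_h)\le\eta$. This proves (6).

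For every action, $g_{h,k,E}(x,a)\le v_h(x)+o_h(x)$. Hence
$$\tilde d_{h+1}(v_{h+1})\le\tilde d_h(v_h)+\bar d_h(o_h).$$
The initial term satisfies $\nu(v_1)\le\min\{1,\eta\}\le\eta^{1/s}$. By (5) and (6),
$$\bar d_h(o_h)\le\bar d_h(o_h>\gamma)+\int_0^\gamma K(C_1t^{-p}\eta)^{1/s}\,dt=\bar d_h(o_h>\gamma)+K\omega(\gamma)\,\eta^{1/s}.$$
Summing over $h$ gives (7). ∎

**Lemma B.2 (Planning error).** *Let $\mathrm{gap}_i$ be the bandit error at step $i$ of a call to PLAN. Let $d$ be a measure of mass at most one, fixed before the call, with $d(E)\le K\sigma_i(E)^{1/s}+\varepsilon'$ for all $E$. Then*
$$\mathbb E\,d(\mathrm{gap}_i)\le2\varepsilon'+\frac{\varepsilon}{56H^4}.$$

*Proof.* The bandit guarantee gives $\mathbb E\,\sigma_i(\mathrm{gap}_i>t)\le R(\varepsilon_{\rm b}/t)^s$. By Jensen's inequality, $\mathbb E\,d(\mathrm{gap}_i>t)\le\varepsilon'+\min\{1,z/t\}$. Integrate over $t\in[0,2]$. ∎

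### B.5 An Incomplete Pool Is Improved

We choose the sample sizes in steps 1–3 so that the following three statements hold together with probability at least $3/4$.

- **(E1)** For each $j$, every $g\in\mathcal G$ is $(\gamma_1,\beta)$-close under $\sigma_j$ to an element of $\mathcal N_j$.
- **(E2)** Every $\hat g_{h,j,F}$ is $(\gamma_2,\beta)$-close to $g_{h,j,F}$ under $\sigma_h$.
- **(E3)** We have $\hat\sigma_h(E)\le2\sigma_h(E)+\beta$ and $\sigma_h(E)\le2\hat\sigma_h(E)+\beta$ whenever $E$ is a test in $\mathcal F_h$, a union $U$ of at most $m$ sets $S_{h,j,F}$, or a difference $S_{h,j,F}\setminus U$.

For (E1) and (E2), apply Lemma 4 to the normalized measures with $\beta/R$ in place of $\beta$. It gives $\log|\mathcal F_j|\le P$, so the union bound over tests costs a factor $P$. The family in (E3) has log-cardinality at most $P$ and is independent of the samples in step 3, so Chernoff bounds apply. In total, $P\varepsilon^{-s}$ episodes suffice.

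**Lemma B.3.** *If the pool is not complete at the start of a round, then that round adds a surprising policy with conditional probability at least $1/2$.*

*Proof.* Assume (E1)–(E3). Choose $\pi$, $k$ and $E$ that violate (4), with $k$ minimal. Put
$$\eta=\max\{\sigma_k(E),\eta_0\}<1,\qquad u=K\eta^{1/s}\ge\varepsilon/H.$$
Then $\tilde d_k(E)>u$, and (5) holds at all steps $h<k$. In particular, at those steps,
$$\sigma_h(E')\le\theta\eta\quad\Longrightarrow\quad\bar d_h(E')\le\frac u{100H^2}.\tag{8}$$
Since $\beta\le\theta\eta$, this applies to the exceptional sets in (E1) and (E2).

*From an arbitrary set to a test.* Apply (7) with $\gamma=3\gamma_1$. The first term is at most $u/2$. So for some $j<k$, the function $g=g_{j,k,E}$ satisfies $\bar d_j(\operatorname{osc}g>3\gamma_1)>u/(2H)$.

Take $c\in\mathcal N_j$ close to $g$, and let $F=\{\operatorname{osc}c>2\gamma_1\}$. Outside the exceptional set, $F$ contains $\{\operatorname{osc}g>3\gamma_1\}$ and is contained in $\{\operatorname{osc}g>\gamma_1\}$. By (8) and (6),
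$$\bar d_j(F)\ge\frac u{3H},\qquad\sigma_j(F)\le2C_1\gamma_1^{-p}\eta.$$
Let $\ell$ be the smallest level that is at least $5C_1\gamma_1^{-p}\eta$. By (E3), $F$ is admitted at this level, and every admitted test $F'$ has $\sigma_j(F')\le3\ell\le B_1\eta$.

*From the test to an estimated set.* Apply (7) to $F$, with $B_1\eta$ in place of $\eta$ and with $\gamma=3\gamma_2$. The first term is at most
$$B_1u\big(1/K+H\omega(3\gamma_2)\big)\le\frac u{6H}.$$
So for some $h<j$,
$$\bar d_h(\operatorname{osc}g_{h,j,F}>3\gamma_2)\ge\frac u{6H^2}.\tag{9}$$
By (E2), the set in (9) is contained in $S=S_{h,j,F}$, up to an exceptional set.

*From the estimated set to a target.* Let $U=U_{h,j,\ell}$. For each admitted $F'$, the set $S_{h,j,F'}$ is contained in $\{\operatorname{osc}g_{h,j,F'}>\gamma_2\}$ up to $\sigma_h$-mass $\beta$. By (1) and Lemma 7,
$$\sigma_h(U)\le V(\gamma_2)B_1\eta+m\beta\le B_2\eta.$$
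Each of the $m$ greedy gains is at least $\hat\sigma_h(S\setminus U)$, so $\hat\sigma_h(S\setminus U)\le\hat\sigma_h(U)/m$. Then (E3) gives $\sigma_h(S\setminus U)\le7B_2\eta/m\le\theta\eta$. Using (9) and applying (8) twice,
$$\bar d_h(U)\ge\Big(\frac16-\frac2{100}\Big)\frac u{H^2}\ge\frac u{7H^2}.$$

*Reaching the target.* Let $\hat\pi$ be the output of PLAN for $U$. Let $\hat v_i(x)$ be its probability of reaching $U$ at step $h$ from state $x$ at step $i$. Since $\hat v_i\ge0$,
$$\tilde d_i(\hat v_i)\ge\bar d_i(\hat v_i)\ge\tilde d_{i+1}(\hat v_{i+1})-\bar d_i(\mathrm{gap}_i).$$
Hence $d^{\hat\pi}_h(U)\ge\bar d_h(U)-\sum_{i<h}\bar d_i(\mathrm{gap}_i)$.

By Lemma B.2 with $\varepsilon'=0$, the sum has expectation at most $u/(56H^2)$. By Markov's inequality, with probability at least $3/4$,
$$d^{\hat\pi}_h(U)\ge\frac{K\eta^{1/s}}{14H^2}>4HB_2\,\eta^{1/s}\ge2H\big(\sigma_h(U)+\eta_0\big)^{1/s}.$$
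So $\hat\pi$ is surprising. The total failure probability is at most $1/2$. ∎

### B.6 Proof of Theorem 8

Call a round successful if it starts with a complete pool or adds a surprising policy. By Lemma B.3, each round is successful with conditional probability at least $1/2$. If no round starts with a complete pool, then by B.2 at most $L/4$ rounds are successful. By the Azuma–Hoeffding inequality, this has probability at most $e^{-L/8}\le\varepsilon$.

For a complete pool, (5) shows that $d^\pi_h-\bar d_h$ is a non-negative measure of mass at most $\varepsilon$. Thus $d^\pi_h(E)\le K\sigma_h(E)^{1/s}+\varepsilon$. This inequality remains true as the pool grows.

There are $L\le P$ rounds. Each uses $P\varepsilon^{-s}$ episodes in steps 1–3 and makes at most $P$ bandit calls at accuracy $\varepsilon_{\rm b}$. ∎

## C Sample Complexity

**Proof of Theorem 9.** Run Algorithm 1 with accuracy $\varepsilon'=\varepsilon/(5H^2)$, and then run PLAN with the true rewards. For any policy $\pi$, the performance difference identity gives
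$$J(\pi)-J(\hat\pi)\le H\sum_{h=1}^Hd^\pi_h(\mathrm{gap}_h).$$
The factor $H$ undoes the normalization of the payoff. Conditionally on a pool satisfying the conclusion of Theorem 8, Lemma B.2 bounds the expectation of each summand by $3\varepsilon'$. The failure event contributes at most $2H\varepsilon'$. The expected suboptimality is therefore at most $5H^2\varepsilon'=\varepsilon$. ∎

**Proof of Corollary 10.** (a) Since $\mathrm{gap}\le2$, we have $n_s(\varepsilon)\le n_1(2^{1-s}\varepsilon^s)$. Taking $s=q-1+\kappa/q$ in Theorem 9 gives the exponent $q(q-1)+\kappa$.

For the other exponent take $s=q$. Apply Lemma 4(b) with $\gamma=\varepsilon/4$ and $\beta=\delta=(\varepsilon/8)^q$. Return a policy that maximizes $\hat g$ up to $\varepsilon/4$. Its gap exceeds $\varepsilon/2$ with probability at most $\beta+\delta$, so $\mathbb E\mu(\mathrm{gap}^q)\le\varepsilon^q$. Hence $n_q(\varepsilon)\le CD^7\varepsilon^{-8q}\log^2(D/\varepsilon)$, and Theorem 9 applies. The converse holds because $N_1=n_1$.

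(b) Since $n_1\le n_s$, Assumption 2 holds with any exponent $q'\in(q,s+1)$ and a constant multiple of $D$. Apply Theorem 9 with $q'$ and $s$. ∎

## D Proofs for the Examples

**Proof of Proposition 11.** Take $s=q-\frac12$ and restrict to the actions in $\mathcal A_{\varepsilon/2B}$. This costs at most $\varepsilon/2$ at every state. Put $\varphi(x,a,a')=(\psi(x,a)-\psi(x,a'))/2$.

In round $i$, let $\Sigma_i=I+\sum_{j<i}\varphi_j\otimes\varphi_j$. Choose the pair of actions that maximizes $\|\Sigma_i^{-1/2}\varphi(x_i,a,a')\|$. Call its feature $\varphi_i$ and the maximum $w_i\le1$. Play one of the two actions at random, and record the reward with sign $+$ for the first and $-$ for the second. The recorded value has mean $\langle f,\varphi_i\rangle$, whatever $b$ is. Finally choose $i\le n$ uniformly, and return the greedy policy of the ridge estimate from rounds $j<i$.

The features depend only on the states. Conditionally on the states, each estimated value $\langle f,\varphi(x_i,a,a')\rangle$ has bias at most $Bw_i$ and $w_i$-sub-Gaussian noise. Since $x_i$ is independent of the estimate,
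$$\big(\mathbb E\mu(\mathrm{gap}^s)\big)^{1/s}\le\frac\varepsilon2+C\Big(B+\sqrt{B\log(B/\varepsilon)}\Big)\Big(\mathbb E\,\frac1n\sum_{i\le n}w_i^s\Big)^{1/s}.$$

Suppose that $k$ rounds have $w_i>t$, where $t\le1$. Deleting the other rounds can only increase these widths. Also $\varphi\otimes\varphi\preceq\psi(x,a)\otimes\psi(x,a)+\psi(x,a')\otimes\psi(x,a')$. The determinant identity therefore gives
$$kt^2/2\le k\log(1+t^2)\le\Gamma(2k)\le2Bk^{1-2/q}.$$
So $k\le(4B)^{q/2}t^{-q}$. Integrating over $t$ gives $(\frac1n\sum_iw_i^s)^{1/s}\le C\sqrt B\,n^{-1/q}$. Hence $n_s(\varepsilon)\le B^C\varepsilon^{-q}\log^{q/2}(e/\varepsilon)$, and Corollary 10(b) applies. ∎

**Proof of Proposition 12.** Uniformly random actions give an unbiased estimate of $\int(g(x,1)-g(x,0))\,d\mu$ with variance at most $4/n$. Return the constant action indicated by its sign. The contrast has constant sign, so the average gap is at most the estimation error. The expectation of this error is at most $2/\sqrt n$.

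For the lower bound we use a combination lock with undecodable observations, as in [25]. Choose $a^*\in\{0,1\}^H$ uniformly. Independently choose uniformly random subsets $E_1,\dots,E_H$ of size $k$ in $\{1,\dots,2k\}$. The initial state is uniform on $E_1$. If $X_h\in E_h$ and the action is $a_h^*$, the next state is uniform on $E_{h+1}$. Otherwise it is uniform on $\{1,\dots,2k\}\setminus E_{h+1}$. The only reward is $\mathbf 1\{X_H\in E_H,\ A_H=a^*_H\}$.

The contrast of $\mathsf T_hv$ is a constant multiple of $\mathbf 1_{E_h}$, so Assumption 1 holds with $\mathcal G_0$. The optimal value is $1$.

Regard the returned policy as episode $n+1$. Generate the states at each step by applying a random permutation to latent indices, drawn uniformly from the appropriate half of $\{1,\dots,2k\}$. Until an index repeats, the observed states form a uniform sample without replacement, whichever half was used. Up to the first reward, the interaction is therefore within total variation $O(H(n+1)^2/k)$ of one whose observations are independent of $a^*$. In the latter, $n+1$ episodes find $a^*$ with probability at most $(n+1)2^{-H}$. Letting $k\to\infty$, expected value at least $1/2$ requires $n+1\ge2^{H-1}$. ∎
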